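\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\cUb}{\mathcal{U}^{\mathcal{HP}}_1}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\begin{document}

\title{The approximation threshold of robust two-stage selection under many budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with robust two-stage selection problems in which the deviations of the second-stage costs are limited by budgets on given subsets of items. The subsets may overlap and their number is a part of the input. Assuming $\mathrm{P}\neq\mathrm{NP}$, the approximation threshold of the selection problem is shown to equal a constant $\rho^*$, defined by an extremal problem for compound Poisson processes with drift. Every ratio above $\rho^*$ is attained in deterministic polynomial time, and every ratio below it is NP-hard. No closed form for $\rho^*$ is obtained, but it is proved that $1.525\leq\rho^*<1.56$. When all items must be selected, $\rho^*$ is also the exact integrality gap of the standard compact formulation. The representatives selection problem has the strictly larger threshold $e/(e-1)\approx 1.582$, even if the subsets are disjoint.
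\end{abstract}

\section{Introduction}

In a robust two-stage problem some items are bought now, at known prices. An adversary then picks the future prices from an uncertainty set, and the solution is completed at these prices. The aim is to minimize the total cost in the worst case. Two basic examples are \textsc{Selection}, where $p$ out of $n$ items are needed, and \textsc{Representatives Selection} (\textsc{RS}), where one item is needed from each of several disjoint sets. Two-stage \textsc{Selection} is NP-hard for an explicit list of scenarios~\cite{KZ17}, and polynomially solvable for cost intervals with one bound on the total deviation~\cite{CGKZ18}.

Goerigk, Kasperski and Zieli\'nski~\cite{GKZ} studied these problems for convex uncertainty sets. For polyhedra they proved strong NP-hardness and gave 2-approximation algorithms based on an LP relaxation. They showed that the integrality gap for \textsc{Selection} is at least $4/3$, and asked for the distance between $4/3$ and $2$ to be closed. They also considered the polyhedron $\cUb$, in which each of $K$ subsets of items has its own deviation budget. They proposed approximation schemes for constant $K$ and left open the complexity when $K$ is a part of the input. Later, Goerigk and Lendl~\cite{GL21} studied single-stage problems with many disjoint budgets. Goerigk, Henke and Wulf~\cite{GHW26} showed that, with one continuous budget on the relative deviations, two-stage \textsc{Selection} is NP-hard while two-stage \textsc{RS} is polynomially solvable. For the two-stage problems under $\cUb$ with unbounded $K$, we know of no published hardness result and no published ratio below~2.

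In this paper we determine how far the ratio~2 can be improved under $\cUb$, assuming $\mathrm{P}\neq\mathrm{NP}$. For \textsc{Selection} the answer is a constant $\rho^*$ lying strictly between $3/2$ and $e/(e-1)$. It arises as follows. The relaxation has one variable $u_j$ for each budget. We replace $u_j$ by the value, at time $u_j$, of an independent copy of an increasing process with drift and Poisson jumps. The best random choice of the process gives the ratio $\rho^*$ in the limit. Our main result is the converse. We construct instances on which no solution does noticeably better than such a random process, and show that it is NP-hard to tell them from instances with a much cheaper solution. For \textsc{RS} we show that jumps are of no use, and that the threshold is $e/(e-1)$.

Several ingredients come from earlier work. Processes without jumps correspond to rounding with a random threshold, which gives $e/(e-1)$ in scheduling with rejection~\cite{HSW03}. Our first reduction builds on the partition systems of Feige~\cite{F98}. The closest result in spirit is due to Barman, Fawzi and Ferm\'e~\cite{BFF21}, who used such systems to express the thresholds of concave coverage problems through Poisson variables. There, sets are bought integrally and the reward is concave. Here the $u_j$ are arbitrary nonnegative reals and the penalty is a step function. The soundness analysis must therefore handle weights of all magnitudes, and a whole family of processes takes the place of the Poisson distribution.

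Section~\ref{secform} states the problems. In Section~\ref{secrho} we define $\rho^*$ and prove that $1.525\leq\rho^*<1.56$. Section~\ref{sechard} contains the lower bounds for \textsc{Selection}, and Section~\ref{secalg} the matching algorithm. Sections~\ref{secrs} and~\ref{secnet} treat \textsc{RS} and two network problems. Open questions are collected in the last section.

\section{Problem formulation}
\label{secform}

Let $\mathcal{X}\subseteq\{0,1\}^n$ be the set of feasible solutions, and write $[n]=\{1,\dots,n\}$. In \textsc{Selection}, $\mathcal{X}$ consists of the vectors with exactly $p$ ones. In \textsc{RS}, the items are called \emph{tools} and are partitioned into sets $T_1,\dots,T_\ell$, and a feasible solution contains exactly one tool from each set. We are given first-stage costs $\pmb{C}$, nominal second-stage costs $\underline{\pmb{c}}$, subsets $U_1,\dots,U_K$ covering $[n]$, and budgets $\pmb{\Gamma}=(\Gamma_1,\dots,\Gamma_K)$. All numbers are nonnegative rationals, and $K$ is always a part of the input. The uncertainty set is
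$$\cUb=\Big\{\underline{\pmb{c}}+\pmb{\delta}:\ \pmb{\delta}\geq\pmb{0},\ \sum_{i\in U_j}\delta_i\leq\Gamma_j \text{ for } j\in[K]\Big\}.$$
The \emph{robust two-stage problem} \textsc{RTSt} is to minimize
$$\textsc{Eval}(\pmb{x})=\pmb{C}^T\pmb{x}+\max_{\pmb{c}\in\cUb}\ \min\{\pmb{c}^T\pmb{y}:\ \pmb{y}\in\{0,1\}^n,\ \pmb{x}+\pmb{y}\in\mathcal{X}\}$$
over all $\pmb{x}\in\{0,1\}^n$ that have a completion $\pmb{y}$. We denote the optimal value by $\OPT$.

Let $J_i=\{j\in[K]: i\in U_j\}$ and $u(J_i)=\sum_{j\in J_i}u_j$. The minimax theorem and LP duality give the following compact formulation of \textsc{RTSt Selection} \cite[Section~4]{GKZ}:
\begin{equation}
\label{mipsel}
\begin{array}{lll}
\min & \pmb{C}^T\pmb{x}+\underline{\pmb{c}}^T\pmb{y}+\pmb{\Gamma}^T\pmb{u}\\
\text{s.t.} & \sum_{i\in[n]}(x_i+y_i)=p\\
 & x_i+y_i\leq 1,\quad y_i\leq u(J_i) & i\in[n]\\
 & \pmb{x}\in\{0,1\}^n,\quad \pmb{y},\pmb{u}\geq\pmb{0}.
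\end{array}
\end{equation}
With $\widehat{C}_l=\min_{i\in T_l}C_i$, the formulation of \textsc{RTSt RS} is \cite[Section~7]{GKZ}:
\begin{equation}
\label{miprs}
\begin{array}{lll}
\min & \widehat{\pmb{C}}^T\pmb{x}+\underline{\pmb{c}}^T\pmb{y}+\pmb{\Gamma}^T\pmb{u}\\
\text{s.t.} & x_l+\sum_{i\in T_l}y_i=1 & l\in[\ell]\\
 & y_i\leq u(J_i) & i\in[n]\\
 & \pmb{x}\in\{0,1\}^\ell,\quad \pmb{y},\pmb{u}\geq\pmb{0}.
\end{array}
\end{equation}
In both cases, fixing $\pmb{x}$ leaves a linear program whose value is $\textsc{Eval}$ of the corresponding first-stage solution. The \emph{integrality gap} over a class of instances is the supremum of the ratio of $\OPT$ to the value of the LP relaxation.

Our lower bounds for these two problems use $\underline{\pmb{c}}=\pmb{0}$. Eliminating $\pmb{x}$ and $\pmb{y}$ then gives
\begin{align}
\OPT&=\min_{\pmb{u}\geq\pmb{0}}\ \pmb{\Gamma}^T\pmb{u}+\sum_{i\in[n]}C_i\,\ind[u(J_i)<1] &&\text{for \textsc{Selection} with } p=n,\label{covsel}\\
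\OPT&=\min_{\pmb{u}\geq\pmb{0}}\ \pmb{\Gamma}^T\pmb{u}+\sum_{l\in[\ell]}\widehat{C}_l\,\ind\Big[\sum_{i\in T_l}u(J_i)<1\Big] &&\text{for \textsc{RS}}.\label{covrs}
\end{align}
We call $u(J_i)$ the \emph{coverage} of item $i$, and $\sum_{i\in T_l}u(J_i)$ the coverage of $T_l$. Replacing the indicator in~(\ref{covsel}) with $\max\{0,1-u(J_i)\}$ gives the value of the LP relaxation.

Our constructions may produce an item with $J_i=\emptyset$, or an empty tool set. In the formulas above it simply contributes its first-stage cost. To get a proper instance, we represent it by one item that lies alone in a new subset, whose budget equals that cost. This makes the same contribution, both to $\OPT$ and to the relaxation.

\section{The constant $\rho^*$}
\label{secrho}

By a \emph{process} we mean a random function
$$X(t)=dt+\sum_{j=1}^{m}h_jP_j(t),\qquad t\geq 0,$$
with \emph{drift} $d\geq 1$, \emph{jump sizes} $h_j>0$, and $m\geq 0$ independent Poisson processes $P_j$ of rates $r_j$. Define
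$$\lambda(X)=d+\sum_{j=1}^m h_jr_j,\qquad q_X(w)=\Pr[X(w)<1].$$
Then $\Ex X(t)=\lambda(X)t$, the function $q_X$ is nonincreasing, and $q_X(1)=0$. A \emph{mixture} is a probability distribution on finitely many processes. It is \emph{$\rho$-good} if
\begin{equation}
\label{good}
\Ex\,\lambda(X)\leq\rho\qquad\text{and}\qquad \Ex\,q_X(w)\leq\rho\,(1-w)\quad\text{for all } w\in[0,1],
\end{equation}
where the expectations are over the choice of the process. We set
$$\rho^*=\inf\{\rho:\ \text{a $\rho$-good mixture exists}\}.$$

\begin{thm}
\label{thmup}
$\rho^*<1.56$. In particular, $\rho^*<e/(e-1)$.
\end{thm}
\begin{proof}
Let $\rho_0=2e^{-1/4}=1.5576\ldots$ and $a=1-1/\rho_0=0.35798\ldots$. Define
$$\varphi(w)=\begin{cases}0 & 0\leq w\leq a,\\ -\ln(\rho_0(1-w))/w & a\leq w\leq 1/2,\\ 1/2 & 1/2\leq w\leq 1.\end{cases}$$
This function is continuous. On $[a,1/2]$ it equals $\sum_{n\geq1}w^{n-1}/n-(\ln\rho_0)/w$. Hence it is nondecreasing, and
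$$\int_0^{1/2}\varphi(w)\,dw=\sum_{n\geq1}\frac{2^{-n}-a^n}{n^2}-\ln\rho_0\cdot\ln\frac{1}{2a}<0.1858-0.1480<0.038.$$
Choose a step function $\bar\varphi(w)=\sum_j r_j\ind[w\geq a_j]\geq\varphi(w)$, with finitely many $a_j\in[a,1/2)$ and $r_j>0$, such that $\sum_jr_j=1/2$ and $\int_0^{1/2}\bar\varphi=1/4-\sum_jr_ja_j<0.038$.

For $\theta\in[1/2,1]$, let $X_\theta$ have drift $1/\theta$ and jumps of size $1-a_j/\theta$ at rate $r_j$. Then
$$\lambda(X_\theta)=\frac12+\frac{1-\sum_jr_ja_j}{\theta}<\frac12+\frac{0.788}{\theta}.$$
If $w\geq\theta$, the drift alone gives $X_\theta(w)\geq1$. If $w<\theta$, one jump of any type $j$ with $a_j\leq w$ is enough. So $q_{X_\theta}(w)\leq\ind[\theta>w]\,e^{-w\varphi(w)}$.

Draw $\theta$ so that $\Pr[\theta>w]=\rho_0(1-w)e^{w/2}$ for $w\in[1/2,1]$. This is possible because the right-hand side decreases from 1 to 0. On each of the three intervals in the definition of $\varphi$ we get $\Ex\,q_{X_\theta}(w)\leq\rho_0(1-w)$. Using $e^{w/2}\geq1+w/2+w^2/8+w^3/48$, we also get
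$$\Ex\,\frac1\theta=2-\rho_0\int_{1/2}^1\frac{(1-w)e^{w/2}}{w^2}\,dw\leq2-\rho_0\Big(\frac34-\frac{\ln2}{2}+\frac1{64}+\frac1{576}\Big)<1.345.$$
Rounding $\theta$ down to a sufficiently fine finite grid preserves both bounds. The resulting mixture has $\Ex\,\lambda(X_\theta)<0.5+0.788\cdot1.345<1.56$.
\end{proof}

The lower bound on $\rho^*$ rests on an inequality valid for all processes. Put
$$I(X)=\int_{1/3}^1\frac{1-q_X(w)}{w}\,dw,\qquad f(\mu)=\mu-\frac78\big(1-(1+\mu)e^{-\mu}\big).$$

\begin{lem}
\label{lemlog}
Every process satisfies $I(X)\leq f(\lambda(X)-1)$.
\end{lem}
\begin{proof}
For $\mu\geq0$ we have $f'(\mu)=1-\frac78\mu e^{-\mu}\geq1/(1+\mu)$, so $f$ is increasing. Reducing every jump size above $2/3$ to $2/3$ does not change $q_X(w)$ for $w\geq1/3$, and does not increase $\lambda(X)$. So assume that all $h_j\leq2/3$.

Suppose first that $d=1$. The function $\nu(y)=\sum_jr_j\ind[y<h_j]$, $y\geq0$, is nonincreasing, vanishes beyond $2/3$, and has integral $\mu=\lambda(X)-1$. For $\theta\in[0,1]$, multiply all rates by $\theta$, and let $p_\theta(x)$ be the probability that the resulting process takes the value $x$ at some time. With $*$ denoting convolution on $[0,\infty)$, we have
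\begin{equation}
\label{renewal}
p_\theta(x)\geq e^{-\theta\mu},\qquad 1-p_\theta(x)=\theta\,(\nu*p_\theta)(x).
\end{equation}
These are classical facts on regenerative phenomena (see~\cite{K72}), and we recall the argument. For each $j$, place Poisson points of rate $\theta r_j$ on $[0,\infty)$, and attach the interval $(y,y+h_j)$ to each such point $y$. Let a particle start at 0, move at unit speed, and jump over the attached interval whenever it reaches a point. Its position is a copy of the process. It visits $x$ if no interval contains $x$, which has probability at least $e^{-\theta\mu}$. It jumps over $x$ at most once, and whether it reaches $y$ depends only on the points before $y$. Integrating over the starting point $y$ of the jump over $x$ gives the equality.

Let $H(x)=\int_0^x\Pr[X(t)\geq x]\,dt/t$. The integrand is at most $\sum_jr_j$, and $H$ is continuous by dominated convergence. Let $\psi$ be the Laplace transform of $\nu$, so that $\Ex\,e^{-sX(t)}=e^{-st(1+\psi(s))}$. By Fubini's theorem and Frullani's integral,
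$$\int_0^\infty e^{-sx}H(x)\,dx=\int_0^\infty\frac{e^{-st}-e^{-st(1+\psi(s))}}{st}\,dt=\frac{\ln(1+\psi(s))}{s}=\int_0^1\frac{\psi(s)}{s(1+\theta\psi(s))}\,d\theta.$$
By~(\ref{renewal}), the transform of $p_\theta$ is $1/(s(1+\theta\psi(s)))$. The continuous functions $H$ and $\int_0^1\nu*p_\theta\,d\theta$ therefore have the same transform, so they are equal. From~(\ref{renewal}) we also get $p_\theta(x)\leq1-\theta e^{-\theta\mu}\int_0^x\nu$. Hence
$$(\nu*p_\theta)(1)\leq\mu-\theta e^{-\theta\mu}\iint_{y+y'\leq1}\nu(y)\nu(y')\,dy\,dy'\leq\mu-\frac78\,\mu^2\theta e^{-\theta\mu}.$$
For the last step, a variable with a nonincreasing density on $[0,2/3]$ is stochastically smaller than a uniform one, and two independent uniform variables on $[0,2/3]$ sum to at most 1 with probability $7/8$. Integration over $\theta$ gives $I(X)\leq H(1)\leq f(\mu)$.

For general $d$, apply the bound on $H(1)$ to $X'(t)=X(t/d)$, which has drift~1. We obtain
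$$I(X)\leq\int_0^d\Pr[X'(t)\geq1]\,\frac{dt}{t}\leq f\Big(\frac{\lambda(X)}{d}-1\Big)+\ln d\leq f(\lambda(X)-1),$$
where the last inequality follows from $f'(\mu)\geq1/(1+\mu)$.
\end{proof}

\begin{thm}
\label{thmlow}
$\rho^*\geq1.525$.
\end{thm}
\begin{proof}
Let $\tau$ be the tangent to $f$ at $\mu_0=0.525$. It is an increasing affine function. The function $\mu e^{-\mu}$ is at most $\mu_0e^{-\mu_0}$ on $[0,\mu_0]$, and at least this value on $[\mu_0,3/2]$. Hence $f\leq\tau$ on $[0,3/2]$. Moreover, $\tau(3/2)>1.14>\ln3\geq I(X)$. Together with Lemma~\ref{lemlog}, this gives $I(X)\leq\tau(\lambda(X)-1)$ for every process.

Suppose that a $1.525$-good mixture exists. The first condition in~(\ref{good}) gives $\Ex\,I(X)\leq\tau(\mu_0)=f(\mu_0)<0.4394$. The second gives
$$\Ex\,I(X)\geq\int_{21/61}^1\frac{1-1.525(1-w)}{w}\,dw=1-0.525\ln\frac{61}{21}>0.4401,$$
a contradiction.
\end{proof}

The next lemma supplies the first-stage costs of our hard instances.

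\begin{lem}
\label{lemdual}
For each $\rho\in(0,\rho^*)$ there are an integer $N$ and rationals $\beta_1,\dots,\beta_{N-1}\geq0$ such that every process satisfies
$$\lambda(X)+\sum_{s=1}^{N-1}\beta_s\,q_X(s/N)\geq\rho\,Y,\qquad\text{where}\quad Y=1+\sum_{s=1}^{N-1}\beta_s(1-s/N).$$
\end{lem}
\begin{proof}
By Theorem~\ref{thmlow}, we can choose $\rho'>\max\{\rho,3/2\}$ and $N$ with $(1+3/N)\rho'<\rho^*$. We claim that no mixture satisfies
\begin{equation}
\label{grid}
\Ex\,\lambda(X)\leq\rho',\qquad\Ex\,q_X(s/N)\leq\rho'(1-s/N)\quad\text{for } s\in[N-1].
\end{equation}
Suppose that one does. The second inequality then also holds for $s=N$. Replace each process $X(t)$ by $X((1+3/N)t)$. For $w\in[1/3,1]$ there is $s\in[N]$ with $w\leq s/N\leq(1+3/N)w$, so the new mixture has $\Ex\,q_X(w)\leq\rho'(1-w)$. For $w<1/3$ this holds because $\rho'(1-w)\geq1$. The new mixture is thus $(1+3/N)\rho'$-good, contrary to the definition of $\rho^*$.

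Let $V\subseteq\mathbb{R}^N$ consist of the vectors that dominate $\Ex\,(\lambda(X),q_X(1/N),\dots,q_X(1-1/N))$ for some mixture. This set is convex and does not contain $\rho'\cdot(1,1-1/N,\dots,1/N)$. By separation, there is a nonzero vector $(\beta_0,\dots,\beta_{N-1})$ such that
$$\beta_0\lambda(X)+\sum_{s\geq1}\beta_sq_X(s/N)\geq\rho'\Big(\beta_0+\sum_{s\geq1}\beta_s(1-s/N)\Big)$$
for all $X$. The vector is nonnegative because $V$ is closed upwards. Taking $X(t)=Nt$ shows that $\beta_0>0$, so we can scale to $\beta_0=1$. Since $\rho'>\rho$, the other coordinates can be rounded up to nearby rationals.
\end{proof}

\section{Hardness results for the selection problem}
\label{sechard}

An instance of \textsc{Label Cover} consists of a simple biregular bipartite graph $(L,R,E)$, alphabets $A$ and $B$, and a map $\pi_{vz}:A\to B$ for each edge $(v,z)$, where $v\in L$ and $z\in R$. A labeling assigns $a_v\in A$ to each $v\in L$ and $b_z\in B$ to each $z\in R$. It satisfies the edge $(v,z)$ if $\pi_{vz}(a_v)=b_z$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and parallel repetition.

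\begin{thm}[\cite{ALMSS98,R98}, see also \cite{F98}]
\label{thmlc}
For every $\eta>0$ there are alphabets $A,B$ for which it is NP-hard to distinguish \textsc{Label Cover} instances of value 1 from those of value at most $\eta$.
\end{thm}

Both of our reductions from \textsc{Label Cover} have one budget for each pair $(v,a)\in L\times A$. Given $\pmb{u}\geq\pmb{0}$, define
$$m(v)=\sum_{a\in A}u_{v,a},\qquad W_{vz}(b)=\sum_{a:\,\pi_{vz}(a)=b}u_{v,a},$$
so that $\sum_bW_{vz}(b)=m(v)$. A \emph{$k$-star} is a tuple $\sigma=(z,v_1,\dots,v_k)$, where $z\in R$ and the $v_i$ are neighbors of $z$, not necessarily distinct. For a given star we write $W_i=W_{v_iz}$. In a uniformly random star the $v_i$ are independent given $z$, and each $v_i$ is uniform on $L$. The following is the usual decoding argument.

\begin{lem}
\label{lemdec}
Suppose that the value is at most $\eta$. For all $\pmb{u}\geq\pmb{0}$, $M>0$ and $i\neq i'$, a uniformly random $k$-star satisfies
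$$\Ex\Big[\ind[m(v_i)\leq M,\ m(v_{i'})\leq M]\sum_{b\in B}W_i(b)W_{i'}(b)\Big]\leq M^2\eta.$$
\end{lem}
\begin{proof}
Give each $v\in L$ the label $a$ with probability $u_{v,a}/m(v)$, or an arbitrary label if $m(v)=0$. For each $z\in R$, pick a random neighbor $v'$, draw a fresh label $a'$ for $v'$ by the same rule, and set $b_z=\pi_{v'z}(a')$. The expected fraction of satisfied edges is at least the left-hand side divided by $M^2$.
\end{proof}

We now describe the reduction. Fix $\rho\in(0,\rho^*)$, take $N$, $\beta_s$ and $Y$ from Lemma~\ref{lemdual}, and put $\Lambda=\rho Y$. Let $k\geq2$ be a constant, to be chosen below. We build an instance of \textsc{RTSt Selection} with $p=n$ and $\underline{\pmb{c}}=\pmb{0}$.
\begin{itemize}
\item There is an item $(\sigma,s,g)$ for each $k$-star $\sigma=(z,v_1,\dots,v_k)$, each $s\in[N]$, and each map $g:B\to[k]\times[N]$.
\item This item belongs to $U_{v,a}$ if and only if there is $i\in[k]$ with $v_i=v$ and $g(\pi_{vz}(a))\in\{i\}\times[s]$. Every budget $\Gamma_{v,a}$ equals $1/|L|$.
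\item For $s<N$, its first-stage cost is $\beta_s$ divided by the number of pairs $(\sigma,g)$. For $s=N$, its first-stage cost is $\Lambda$.
\end{itemize}
The index $i$ in the second rule is unique if it exists. So the coverage of $(\sigma,s,g)$ is
\begin{equation}
\label{eqZ}
Z_{\sigma,s}(g)=\sum_{b\in B}\sum_{i\in[k]}W_i(b)\,\ind\big[g(b)\in\{i\}\times[s]\big].
\end{equation}

\begin{lem}
\label{lemyes}
If the value is 1, then $\OPT\leq Y$.
\end{lem}
\begin{proof}
Take a labeling that satisfies all edges, and set $u_{v,a}=\ind[a=a_v]$. Then $\pmb{\Gamma}^T\pmb{u}=1$ and $W_i(b)=\ind[b=b_z]$ for all $i$. Thus $Z_{\sigma,s}(g)=\ind[g(b_z)\in[k]\times[s]]$. The fraction of items with index $s$ and coverage below 1 is $1-s/N$, and~(\ref{covsel}) gives the claim.
\end{proof}

\begin{lem}
\label{lemno}
For every $\epsilon>0$ there are $k$ and $\eta>0$, independent of the \textsc{Label Cover} instance and its alphabets, such that $\OPT\geq\Lambda-\epsilon$ whenever the value is at most $\eta$.
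\end{lem}
\begin{proof}
Let $\zeta,\gamma>0$ be constants, to be chosen at the end. Consider any $\pmb{u}$ whose cost in~(\ref{covsel}) is below $\Lambda$. All items with $s=N$ then have coverage at least 1. Put $\lambda_\sigma=\frac1k\sum_im(v_i)$. With $\sigma$ and $g$ uniform, the cost of $\pmb{u}$ is $\Ex_\sigma F(\sigma)$, where
$$F(\sigma)=\lambda_\sigma+\sum_{s=1}^{N-1}\beta_s\Pr_g[Z_{\sigma,s}(g)<1].$$
Call an entry $W_i(b)$ \emph{large} if it exceeds $\gamma$, and \emph{small} otherwise. Call $\sigma$ \emph{bad} if $\lambda_\sigma<\Lambda$ and some $b$ has two large entries $W_i(b)$, $W_{i'}(b)$ with $i\neq i'$. In a bad star, $m(v_i)\leq k\Lambda$ for all $i$. Lemma~\ref{lemdec}, Markov's inequality and a union bound over $i,i'$ give
\begin{equation}
\label{eqbad}
\Pr[\sigma\text{ is bad}]\leq k^4\Lambda^2\eta/\gamma^2.
\end{equation}

If $\lambda_\sigma\geq\Lambda$, then $F(\sigma)\geq\Lambda$. So fix a star that is not bad and has $\lambda_\sigma<\Lambda$. We turn it into a process, in which the small entries give the drift and the large entries give the jumps.

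Let $d_0$ be the sum of all small entries divided by $k$, so $d_0<\Lambda$. Choose $g$ so that the first coordinate of each $g(b)$ is an index $i$ minimizing $W_i(b)$. The item $(\sigma,N,g)$ has coverage at least 1, and each $b$ has at least $k-1$ small entries. Therefore
$$1\leq\sum_{b\in B}\min_iW_i(b)\leq\frac{kd_0}{k-1}.$$
Let $X$ have drift $d=kd_0/(k-1)+N\zeta$ and, for each large entry $W_i(b)$, jumps of size $W_i(b)$ at rate $1/(k-1)$. We have just shown that $d\geq1$, so $X$ is a process. It satisfies
\begin{equation}
\label{eqmean}
\lambda(X)=\frac{k\lambda_\sigma}{k-1}+N\zeta\leq\lambda_\sigma+\frac{\Lambda}{k-1}+N\zeta.
\end{equation}

Fix $s<N$ and put $w=s/N$. For random $g$, split~(\ref{eqZ}) as $Z'+Z''$, where $Z'$ contains the small entries and $Z''$ the large ones. The variable $Z'$ is a sum over $b$ of independent terms in $[0,\gamma]$. Its mean is $wd_0$, so its variance is at most $\gamma\Lambda$. Since $wd\geq wd_0+\zeta$, Chebyshev's inequality gives $\Pr[Z'>wd]\leq\gamma\Lambda/\zeta^2$.

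The large entries belong to distinct labels $b$. So they appear in $Z''$ independently, each with probability $w/k$. A Poisson variable of mean $w/(k-1)$ is positive with probability
$$1-e^{-w/(k-1)}\geq\frac{w}{k-1+w}\geq\frac wk.$$
Hence $Z''$ is stochastically dominated by $X(w)-wd$. It follows that
\begin{equation}
\label{eqfail}
\Pr[Z'+Z''<1]\geq\Pr[Z''<1-wd]-\Pr[Z'>wd]\geq q_X(w)-\gamma\Lambda/\zeta^2.
\end{equation}
Let $\beta=\sum_s\beta_s$. By~(\ref{eqmean}), (\ref{eqfail}) and Lemma~\ref{lemdual},
$$F(\sigma)\geq\Lambda-\frac{\Lambda}{k-1}-N\zeta-\frac{\beta\gamma\Lambda}{\zeta^2}.$$
This holds for every star that is not bad, and $F\geq0$ on bad stars. Using~(\ref{eqbad}), we get
$$\Ex_\sigma F(\sigma)\geq\Lambda-\frac{\Lambda}{k-1}-N\zeta-\frac{\beta\gamma\Lambda}{\zeta^2}-\frac{k^4\Lambda^3\eta}{\gamma^2}.$$
Choose $k$, $\zeta$, $\gamma$ and $\eta$, in this order, so that each of the four error terms is at most $\epsilon/4$.
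\end{proof}

\begin{thm}
\label{thmhard}
It is NP-hard to approximate \textsc{RTSt Selection} under $\cUb$ within any constant smaller than $\rho^*$, even if $p=n$ and $\underline{\pmb{c}}=\pmb{0}$.
\end{thm}
\begin{proof}
Fix $\rho<\rho^*$ and $\epsilon>0$. Take $k,\eta$ from Lemma~\ref{lemno}, and then $A,B$ from Theorem~\ref{thmlc}. As $k$, $N$, $|A|$ and $|B|$ are constants, the reduction runs in polynomial time. By Lemmas~\ref{lemyes} and~\ref{lemno}, it is NP-hard to distinguish $\OPT\leq Y$ from $\OPT\geq\rho Y-\epsilon\geq(\rho-\epsilon)Y$.
\end{proof}

The same construction raises the bound $4/3$ of~\cite{GKZ} on the integrality gap, with no complexity assumption.

\begin{thm}
\label{thmgap}
The integrality gap of~(\ref{mipsel}) is at least $\rho^*$, even if $p=n$.
\end{thm}
\begin{proof}
Apply the reduction to the complete bipartite graph with $L=[t]$ and $R=\mathbb{Z}_t^L$, where $A=B=\mathbb{Z}_t$ and $\pi_{vz}(a)=a+z_v$. Fix any labels $a_v$. For random $z$, the values $a_v+z_v$ are independent and uniform. If $\phi_b$ is the fraction of them equal to $b$, then $\Ex\max_b\phi_b\leq(\Ex\sum_b\phi_b^2)^{1/2}\leq\sqrt{2/t}$. So the value is at most $\sqrt{2/t}$, and Lemma~\ref{lemno} gives $\OPT\geq\rho Y-\epsilon$ for large $t$.

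In the relaxation, set all $u_{v,a}=1/t$. Then $\pmb{\Gamma}^T\pmb{u}=1$ and all $W_i(b)=1/t$. Hence $Z_{\sigma,s}(g)$ lies in $[0,1]$ and has mean $s/N$, and it equals 1 when $s=N$. This solution costs $Y$.
\end{proof}

\section{Computing approximate solutions}
\label{secalg}

We now show that Theorem~\ref{thmhard} cannot be improved. Let $(\pmb{x},\pmb{y},\pmb{u})$ be feasible for the LP relaxation of~(\ref{mipsel}). Call item $i$ \emph{tight} if $x_i+y_i=1$, and \emph{exceptional} if it is not tight and $x_i>0$.

\begin{lem}
\label{lemround}
Suppose that a $\rho$-good mixture exists, and that $(\pmb{x},\pmb{y},\pmb{u})$ has cost $\kappa$ and at most one exceptional item $i_0$. Then~(\ref{mipsel}) has a feasible solution of cost at most $\rho\kappa+C_{i_0}$. The last term is absent if no item is exceptional.
\end{lem}
\begin{proof}
Draw a process $X$ from the mixture, take independent copies $X_1,\dots,X_K$ of it, and set $\hat u_j=X_j(u_j)$. Then $\hat u_j\geq u_j$ and $\Ex\,\hat u_j\leq\rho u_j$. Define
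$$(\hat x_i,\hat y_i)=\begin{cases}(0,1)&\text{if $i$ is tight, $\underline c_i<C_i$ and $\hat u(J_i)\geq1$,}\\ (1,0)&\text{if $i$ is any other tight item, or $i=i_0$,}\\ (0,y_i)&\text{otherwise.}\end{cases}$$
We have $\hat y_i\leq\hat u(J_i)$ and $x_i+y_i\leq\hat x_i+\hat y_i\leq1$ for all $i$. There are at most $p$ tight items, and at most $p-1$ if $i_0$ exists. So $\sum_i\hat x_i\leq p\leq\sum_i(\hat x_i+\hat y_i)$. Decreasing $\hat{\pmb{y}}$ therefore gives a feasible solution, at no extra cost. We bound the cost before this decrease.

Consider a tight item $i$. If $C_i\leq\underline c_i$, it costs $C_i\leq C_ix_i+\underline c_iy_i$. Suppose that $\underline c_i<C_i$. A process has stationary independent increments, so for a fixed process the sum $\hat u(J_i)$ has the distribution of $X(u(J_i))$. Since $u(J_i)\geq y_i$, we get
$$\Pr[\hat u(J_i)<1]\leq\Ex\,q_X(y_i)\leq\rho x_i.$$
The expected cost of $i$ is thus at most $\underline c_i+(C_i-\underline c_i)\rho x_i\leq\rho(C_ix_i+\underline c_iy_i)$. Item $i_0$ costs $C_{i_0}$, and all remaining items keep their costs. The expected total is at most $\rho\kappa+C_{i_0}$.
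\end{proof}

If $p=n$, then all items are tight. So Theorem~\ref{thmgap} and Lemma~\ref{lemround} give the following.

\begin{cor}
\label{corgap}
The integrality gap of~(\ref{mipsel}) over the instances with $p=n$ equals $\rho^*$.
\end{cor}

\begin{thm}
\label{thmalg}
For every constant $\rho>\rho^*$, \textsc{RTSt Selection} under $\cUb$, with arbitrary $p$ and $\underline{\pmb{c}}$, has a deterministic polynomial-time $\rho$-approximation algorithm.
\end{thm}
\begin{proof}
Let $\epsilon=(\rho-\rho^*)/3$ and $t=\lceil1/\epsilon\rceil$. Rounding up the drift, jump sizes and rates of a process does not increase $q_X$. So there are an integer $D$ and a $(\rho^*+\epsilon)$-good mixture in which all these parameters are multiples of $1/D$. This mixture depends only on $\rho$ and is built into the algorithm.

First evaluate all first-stage solutions with at most $t$ items. If none of them is optimal, guess the set $S$ of the $t$ most expensive first-stage items of an optimal solution. Fix $x_i=1$ for $i\in S$, and $x_i=0$ for all $i\notin S$ with $C_i>\min_{i'\in S}C_{i'}$. The other items are \emph{free}, and each has $C_i\leq\epsilon\,\OPT$. Solve the relaxation with these variables fixed. We get a solution of cost at most $\OPT$, and may assume that $\pmb{u}\leq\pmb{1}$. Redistribute the total $x$-value of the free items by filling them up to $1-y_i$ in nondecreasing order of $C_i$. This does not increase the cost and leaves at most one exceptional item, which is free. The rounding in Lemma~\ref{lemround} now has expected cost at most $(\rho^*+2\epsilon)\OPT$.

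It remains to remove the randomness. We try each process of the mixture, so fix one for which the last bound holds. The cost bounded in Lemma~\ref{lemround} has the form
\begin{equation}
\label{eqpsi}
\text{const}+\pmb{\Gamma}^T\hat{\pmb{u}}+\sum_{i\text{ tight}}\max\{0,C_i-\underline c_i\}\,\ind[\hat u(J_i)<1].
\end{equation}
Replace $\hat u_j$ by $du_j+\xi_j$, where $\xi_j=\min\{1,X_j(u_j)-du_j\}\in\{0,1/D,\dots,1\}$. This changes no indicator in~(\ref{eqpsi}). Next, round up the probabilities $\Pr[\xi_j\geq s/D]$, $s\in[D]$, by at most $\epsilon u_j$ each, to a nonincreasing sequence of rationals in $[0,1]$. This takes polynomial time. The new independent variables $\xi_j$ stochastically dominate the old ones, and their means are larger by at most $\epsilon u_j$. So the expectation of~(\ref{eqpsi}) grows by at most $\epsilon\,\pmb{\Gamma}^T\pmb{u}\leq\epsilon\,\OPT$.

Given the values of some of the $\xi_j$, the conditional expectation of~(\ref{eqpsi}) can now be computed exactly in polynomial time, by convolution on the multiples of $1/D$. Fix the $\xi_j$ one by one without increasing it. The resulting solution costs at most $(\rho^*+3\epsilon)\OPT=\rho\,\OPT$.
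\end{proof}

\section{Robust two-stage RS problem}
\label{secrs}

In \textsc{RS}, many tools of one set may lie in the same subset $U_j$. The variable $u_j$ then enters the coverage with a large coefficient, and the analysis of Lemma~\ref{lemround} no longer applies. Rounding with a random threshold, as in~\cite{HSW03}, still works.

\begin{obs}
\label{obsrs}
\textsc{RTSt RS} under $\cUb$ is approximable within $e/(e-1)$.
\end{obs}
\begin{proof}
Solve the relaxation of~(\ref{miprs}), draw $\theta$ uniformly from $[1/e,1]$, and set $\hat{\pmb{u}}=\pmb{u}/\theta$. If $1-x_l\geq\theta$, set $\hat x_l=0$ and $\hat y_i=y_i/(1-x_l)\leq y_i/\theta$ for $i\in T_l$. Otherwise set $\hat x_l=1$ and $\hat y_i=0$ for $i\in T_l$. This solution is feasible. We have $\Ex[1/\theta]=\frac{e}{e-1}$ and $\Pr[\hat x_l=1]\leq\frac{e}{e-1}x_l$. At most $\ell+1$ vectors $\hat{\pmb{x}}$ can occur, and we return the best one.
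\end{proof}

This ratio is optimal. In the proof, every variable is used with coefficients on many different scales. A value that acts as a jump on one scale is either averaged out or rarely seen on the others.

\begin{thm}
\label{thmrs}
It is NP-hard to approximate \textsc{RTSt RS} under $\cUb$ within any constant smaller than $e/(e-1)$, even if $\underline{\pmb{c}}=\pmb{0}$ and the sets $U_j$ are pairwise disjoint.
\end{thm}
\begin{proof}
Fix a large $N$ and let $s_0=\lceil N/e\rceil$. The index $s$ ranges over $s_0,\dots,N$. Put $\beta_s=N/s-N/(s+1)$ for $s<N$, and $\beta_N=1$. Then $\sum_{s\geq t}\beta_s=N/t$ for $s_0\leq t\leq N$. Define
$$\Lambda=\sum_s\beta_s=\frac{N}{s_0}<3,\qquad Y=1+\sum_s\beta_s\Big(1-\frac sN\Big)=\Lambda-\sum_{s=s_0+1}^N\frac1s.$$
As $N$ grows, $\Lambda/Y$ tends to $e/(e-1)$. For any $\lambda\geq0$, the $\beta_s$ with $N/s\leq\lambda$ sum to at most $\lambda$. Hence
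\begin{equation}
\label{eqdrift}
\lambda+\sum_s\beta_s\,\ind[\lambda s/N<1]\geq\Lambda.
\end{equation}

Let $Q$ be a large integer, put $k_r=Q^{2r}$ for $r\in[Q]$, and let $D=k_Q$. Take an instance from Theorem~\ref{thmlc} with $\eta=1/(QD^2)$. Consider the experiment that draws $r\in[Q]$, a $k_r$-star $\sigma=(z,v_1,\dots,v_{k_r})$ and a map $g:B\to[N]$, each uniformly. For every outcome and every $s$ we create a tool set. For each $i\in[k_r]$ and $a\in A$ with $g(\pi_{v_iz}(a))\leq s$, this set gets $D/k_r$ new tools, which lie in $U_{v_i,a}$ only. The first-stage cost of each of its tools is $\beta_s$ times the probability of the outcome. All budgets equal $D/|L|$. The instance has polynomial size.

After substituting $\pmb{u}/D$ for $\pmb{u}$, the objective in~(\ref{covrs}) becomes
\begin{equation}
\label{eqrscost}
\Ex_v\,m(v)+\sum_s\beta_s\Pr[Z_s<1],\qquad Z_s=\frac1{k_r}\sum_{i\in[k_r]}\sum_{b\in B}W_i(b)\,\ind[g(b)\leq s].
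\end{equation}
If the value is 1, the choice $u_{v,a}=\ind[a=a_v]$ gives $Z_s=\ind[g(b_z)\leq s]$, so $\OPT\leq Y$.

Suppose that the value is at most $\eta$, and consider any $\pmb{u}$ of cost below $\Lambda$. Then $\Ex_v\,m(v)\leq3$. Let $\bar m(z)$ be the average of $m$ over the neighbors of $z$, so $\Ex_z\,\bar m(z)=\Ex_v\,m(v)$. Fix $s$ and write $w=s/N$ and $k=k_r$. Call $v$ \emph{light} if $m(v)\leq k/Q$, \emph{heavy} if $m(v)>kQ$, and \emph{medium} otherwise. We bound the contributions of the three kinds of vertices to $Z_s$.

By Markov's inequality and a union bound, the star contains a heavy vertex with probability at most $3/Q$. Each vertex is medium for at most one $r$. So the expected contribution of the medium vertices is at most $3/Q$.

Let $Z'$ be the contribution of the light vertices. Let $m'(v_i)$ and $W_i'$ equal $m(v_i)$ and $W_i$ when $v_i$ is light, and zero otherwise. Then
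$$\Ex[Z'\mid r,\sigma]=\frac wk\sum_im'(v_i),\qquad\operatorname{Var}[Z'\mid r,\sigma]\leq\frac1{k^2}\sum_{i,i'}\sum_bW_i'(b)W_{i'}'(b).$$
Given $r$ and $z$, the $m'(v_i)$ are independent and lie in $[0,k/Q]$. So the first expression has conditional mean at most $w\bar m(z)$ and conditional variance at most $\bar m(z)/Q$. In the second expression, the terms with $i=i'$ have total expectation at most $3/Q$, because $\sum_bW_i'(b)^2\leq(k/Q)\,m(v_i)$. By Lemma~\ref{lemdec}, the other terms have total expectation at most $D^2\eta=1/Q$. Consequently,
$$\Ex[Z'\mid r,z]\leq w\bar m(z),\qquad\Ex\,\big(Z'-\Ex[Z'\mid r,z]\big)^2\leq7/Q.$$

For any $\zeta\in(0,1)$, these bounds together give
$$\Pr[Z_s>w\bar m(z)+2\zeta]\leq\frac3Q+\frac3{Q\zeta}+\frac7{Q\zeta^2}\leq\frac{13}{Q\zeta^2}.$$
Put $\lambda_z=\bar m(z)+2N\zeta$. Then $\Pr[Z_s<1]\geq\Pr[\lambda_zs/N<1]-13/(Q\zeta^2)$. Applying~(\ref{eqdrift}) to each $\lambda_z$ shows that the cost~(\ref{eqrscost}) is at least
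$$\Lambda-2N\zeta-\frac{39}{Q\zeta^2}.$$
Choosing first $\zeta$ and then $Q$ makes this arbitrarily close to $\Lambda$.
\end{proof}

The proof also shows that Theorem~\ref{thmalg} needs the coefficients of the budget constraints to be 0 or~1. Replace each tool set $T_l$ above by one item of first-stage cost $\widehat C_l$, require all items to be selected, and use the constraints $\sum_l|T_l\cap U_j|\,\delta_l\leq\Gamma_j$. By LP duality the optimum is again~(\ref{covrs}). So with nonnegative integer coefficients, every ratio below $e/(e-1)$ is NP-hard for \textsc{Selection} too.

\section{Robust two-stage network problems}
\label{secnet}

The question in~\cite{GKZ} about unbounded $K$ also covers \textsc{Spanning Tree} and \textsc{Shortest Path}, where $\mathcal{X}$ describes the spanning trees or the $s$-$t$ paths of a network. \textsc{RS} is the spanning tree problem on a chain of bundles of parallel edges, so Theorem~\ref{thmrs} gives the following.

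\begin{cor}
\label{cortree}
It is NP-hard to approximate \textsc{RTSt Spanning Tree} in multigraphs under $\cUb$ within any constant smaller than $e/(e-1)$, even if the sets $U_j$ are disjoint.
\end{cor}

For paths, it is enough to combine the \textsc{Set Cover} reduction of~\cite{GL21} with the arc splitting of \cite[Section~8]{GKZ}.

\begin{obs}
\label{obspath}
It is NP-hard to approximate \textsc{RTSt Shortest Path} under $\cUb$ within any constant, even in series-parallel digraphs with disjoint sets $U_j$.
\end{obs}
\begin{proof}
Take a \textsc{Set Cover} instance with elements $1,\dots,\ell$ and $K$ sets, and let $M=K+1$. Create nodes $s=v_0,v_1,\dots,v_\ell=t$. For each element $l$ and each set $j$ containing it, add a path of two arcs from $v_{l-1}$ to $v_l$. The first arc has $(C,\underline c)=(0,M)$ and the second has $(C,\underline c)=(M,0)$. Both lie in $U_j$, and $\Gamma_j=1$. A first-stage solution has value below $M$ exactly when it consists of one first arc for each element. It then determines the whole path, and its value is the number of distinct sets used. Any other solution is worse than using all $K$ sets. So the reduction preserves approximation ratios, and \textsc{Set Cover} is NP-hard to approximate within any constant~\cite{BGLR93}.
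\end{proof}

\section{Conclusions and open problems}

We have determined the approximation thresholds of two robust two-stage selection problems under $\cUb$, assuming $\mathrm{P}\neq\mathrm{NP}$. Both are below the ratio~2 of~\cite{GKZ}, and they differ from each other. Table~\ref{tabres} lists the results.

\begin{table}[ht]
\centering
\small
\caption{Approximability under $\cUb$ when $K$ is a part of the input. Here $\epsilon>0$ is any constant and $1.525\leq\rho^*<1.56$.}
\label{tabres}
\medskip
\begin{tabular}{l|ll}
Problem & NP-hard to approximate within & Approximable within\\ \hline
\textsc{Selection} & $\rho^*-\epsilon$ (Theorem~\ref{thmhard}) & $\rho^*+\epsilon$ (Theorem~\ref{thmalg})\\
\textsc{RS} & $e/(e-1)-\epsilon$ (Theorem~\ref{thmrs}) & $e/(e-1)$ (Observation~\ref{obsrs})\\
\textsc{Spanning Tree} & $e/(e-1)-\epsilon$ (Corollary~\ref{cortree}) & not studied here\\
\textsc{Shortest Path} & any constant (Observation~\ref{obspath}) & not studied here
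\end{tabular}
\end{table}

We do not know whether $\rho^*$ has a closed form, or which mixtures approach it. Any improvement of Theorem~\ref{thmup} or Theorem~\ref{thmlow} carries over directly to the algorithm or to the hardness bound. Corollary~\ref{corgap} gives the integrality gap only for $p=n$. For smaller $p$ our algorithm handles one item by enumeration, and the gap of the plain relaxation may be larger. Finally, the number of subsets containing an item in Theorem~\ref{thmhard} grows as the ratio approaches $\rho^*$. It would be interesting to find the threshold when this number is a small constant, such as two.

\begin{thebibliography}{99}
\small

\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45:501--555, 1998.

\bibitem{BFF21} S.~Barman, O.~Fawzi, and P.~Ferm\'e. Tight approximation guarantees for concave coverage problems. In \emph{STACS}, 2021. arXiv:2010.00970.

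\bibitem{BGLR93} M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. In \emph{STOC}, pages 294--304, 1993.

\bibitem{CGKZ18} A.~Chassein, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. On recoverable and two-stage robust selection problems with budgeted uncertainty. \emph{European Journal of Operational Research}, 265:423--436, 2018.

\bibitem{F98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45:634--652, 1998.

\bibitem{GHW26} M.~Goerigk, D.~Henke, and L.~Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.

\bibitem{GKZ} M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. Robust two-stage combinatorial optimization problems under convex uncertainty. arXiv:1905.02469, 2019.

\bibitem{GL21} M.~Goerigk and S.~Lendl. Robust combinatorial optimization with locally budgeted uncertainty. arXiv:2008.12076, 2020.

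\bibitem{HSW03} H.~Hoogeveen, M.~Skutella, and G.~J.~Woeginger. Preemptive scheduling with rejection. \emph{Mathematical Programming}, 94:361--374, 2003.

\bibitem{KZ17} A.~Kasperski and P.~Zieli\'nski. Robust recoverable and two-stage selection problems. \emph{Discrete Applied Mathematics}, 233:52--64, 2017.

\bibitem{K72} J.~F.~C.~Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.

\bibitem{R98} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27:763--803, 1998.

\end{thebibliography}

\end{document}
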